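\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\huge{Mixed Causal Graphs Are Identifiable\\ Without Observing Their Ordinal Nodes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a causal directed acyclic graph (DAG) with ordered logit and exponential family nodes, edges between the two types can be oriented when every variable is recorded. In epidemiology, however, ordinal quantities such as disease stage often go unrecorded. We prove that the law of the exponential family nodes alone determines how many ordinal nodes there are, how many levels each has, and how they are connected. Without ordinal--ordinal edges, the hidden mediators and all causal effects are identified for all edge weights, under arbitrary bounded confounding of the observed nodes, among models that satisfy one non-cancellation condition. The condition holds for almost all cutpoints, and for all cutpoints below a sharp threshold on hidden variation. On arbitrary DAGs with generic weights, the joint law of the hidden and observed variables is identified, provided each hidden node has an observed child. For bipartite Gaussian models, the hidden mediators can be estimated at rate $n^{-1/2+\delta}$ for every $\delta>0$, although the confounder is nonparametric.
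\end{abstract}

\section{Introduction}

An association between an exposure and an outcome may be carried by an unmeasured intermediate state, or produced by an unmeasured common cause. Only in the first case does acting on the exposure help. Conditional independence cannot separate the two explanations \cite{spirtes}, so any separation must come from the form of the mechanisms. Such arguments have oriented edges in Poisson DAGs \cite{park} and between ordinal variables \cite{ni}. Mishra, Wang, Johnson and Mitra \cite{source} proposed the structured statistical model (SSM) for mixed epidemiological data, and oriented a single edge between an ordinal node and an exponential family node. Mishra and Mitra \cite{lpm} extended this to every parameter value and to every mixed edge of a given skeleton.

Both results assume that nothing is hidden. Results that reconstruct hidden nodes usually restrict the graph instead. Kivva \emph{et al.} \cite{kivva} allow very general mechanisms, but observed nodes may have no children, and the observed children of one hidden node may not all be children of another. The model of \cite{dcrl} also treats observed nodes as measurements. Linear models allow hidden nodes with observed parents, under graphical conditions that give each hidden node several children \cite{adams,dong}. Other work identifies parameters on a known graph \cite{allman}, or orients one pair of variables \cite{cai,zeng}. None of these reconstructs an unknown number of hidden mediators between two observed variables.

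We show that the SSM needs almost no graphical restriction. The starting point is the observation in \cite[Lemma~2]{source} that the ordered logit is rational in $e^{wy}$. It therefore has complex poles. A hidden \emph{effect} of an observed variable $Y$ leaves these poles in the regression of later variables on $Y$. A hidden \emph{cause} of $Y$ also creates poles, through Bayes' rule, but only at complex zeros of the density of $Y$. This separates mediators from confounders. The idea of reading hidden units from poles comes from the identification of deterministic neural networks \cite{albertini,fefferman}. We also use classical arguments for the identifiability of mixtures \cite{teicher}; see \cite{jiang} for mixtures with logistic weights. In those settings inputs and outputs are given. Here the causal order is unknown, and the hidden units are random and confounded with other hidden variation.

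This paper makes four contributions.
\begin{enumerate}
\item For DAGs without ordinal--ordinal edges, which include the bipartite DAGs of \cite{source}, we identify all hidden mediators, all direct edges and the law of an arbitrary bounded confounder, under a non-cancellation condition (Theorem~\ref{thm:main}).
\item We show that the condition holds for all weights and almost all cutpoints, and give a sharp criterion under which it holds for all cutpoints (Theorem~\ref{thm:reg}).
\item For arbitrary DAGs with generic weights, in which each ordinal node has an observed child, we prove that the observed law determines the complete-data law (Theorem~\ref{thm:gen}).
\item We give an estimator with exponentially small probability of graph error and, in the bipartite Gaussian case, a nearly parametric rate (Theorem~\ref{thm:rate}).
\end{enumerate}

\section{Background}

A \emph{model} $\M$ is a DAG on observed exponential family nodes $Y_1,\dots,Y_m$ and finitely many hidden ordinal nodes $X_i$, with the mechanisms below. A weight is nonzero exactly when its edge is present. Only $m$ and the family of each $Y_j$ are known. Primes refer to a second model $\M'$. We write $[j]=\{1,\dots,j\}$ and $\iota=\sqrt{-1}$, and $C$ denotes constants that may change from line to line.

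\subsection{Ordinal Nodes}
The node $X_i$ takes values in $\{0,\dots,s_i-1\}$, where $s_i\ge2$. It has predictor $u_i=a_i\cdot y+c_i\cdot x$ and cutpoints $\gamma_{i1}<\dots<\gamma_{i,s_i-1}$, and follows the ordered logit model \cite{mccullagh}:
\[
\Pr(X_i\ge l\mid\text{parents})=\sigma(u_i-\gamma_{il}),\quad \sigma(u)=\frac{1}{1+e^{-u}}.
\]
For a root this is an arbitrary positive categorical law. Write $f_i(x_i;u_i)$ for the probability mass function. The moment generating function is
\begin{equation}
G_i(v;u)=1+\sum_{l=1}^{s_i-1}\bigl(e^{lv}-e^{(l-1)v}\bigr)\,\sigma(u-\gamma_{il}).
\label{eq:G}
\end{equation}
The poles of $\sigma$ are the odd multiples of $\iota\pi$. They are simple, with residue $1$.

\subsection{Exponential-Family Nodes}
The node $Y_j$ has predictor
\[
\Theta_j=w_j\cdot Y+\textstyle\sum_i b_{ij}X_i+\Xi_j
\]
and conditional density $H_j(y_j)K_j(y_j;\Theta_j)$ on $\Y_j$, where
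\[
K_j(y;\theta)=\exp\bigl(g_j(\theta)T_j(y)-A_j(\theta)\bigr).
\]
We allow every family of \cite{source} with infinite support; see Table~\ref{tab:fam}. For a Gaussian node $A_j(\theta)$ is a positive multiple of $\theta^2$, and for a Poisson node it is $e^\theta$. Let $b_i=(b_{ij})_j\in\R^m$.

The hidden exogenous vector $\Xi$ has an arbitrary compactly supported law $\mu$ on $\R^m$. A constant $\Xi$ is a vector of intercepts, and this case contains the SSM of \cite{source} for these families. A random $\Xi$ adds nonparametric confounding and overdispersion.

\begin{table}[t]
\centering
\caption{Families of the Observed Nodes}
\label{tab:fam}
\begin{tabular}{llll}
\hline
Distribution & $g(\theta)$ & $T(y)$ & $\Y$\\
\hline
Gaussian (fixed variance) & $\theta$ & $y$ & $\R$\\
Poisson & $\theta$ & $y$ & $\{0,1,\dots\}$\\
Pascal & $-\log(1+e^\theta)$ & $y$ & $\{0,1,\dots\}$\\
Exponential & $-e^\theta$ & $y$ & $(0,\infty)$\\
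Gamma (fixed shape) & $-e^\theta$ & $y$ & $(0,\infty)$\\
Gamma (fixed rate) & $e^\theta-1$ & $\log y$ & $(0,\infty)$\\
\hline
\end{tabular}
\end{table}

\subsection{The Observed Law}
Put $F(x,y)=\prod_i f_i(x_i;u_i)$. The density of $Y$, divided by $\prod_jH_j$, is
\begin{equation}
q(y)=\sum_xF(x,y)\int\prod_jK_j(y_j;\theta_j)\,\mu(d\xi).
\label{eq:q}
\end{equation}
It is continuous, so the observed law determines it at every point. ``Almost every $y$'' refers to Lebesgue measure in continuous coordinates and counting measure in discrete ones.

A set $U\subseteq[m]$ is \emph{ancestral} if it contains all observed ancestors of its members. Let $q_U$ be the marginal density of $Y_U$ divided by $\prod_{j\in U}H_j$. For ancestral $U$, it is given by \eqref{eq:q} for the submodel on $U$ and its ancestors. A node $j\in U$ is \emph{last} in $U$ if it has no descendant in $U$. A \emph{causal order} lists the observed nodes with ancestors first.

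Ordinal nodes with no observed descendant do not affect $q$, and we always delete them. Two further changes preserve $q$: permuting the ordinal nodes, and replacing some $X_i$ by $s_i-1-X_i$, with the corresponding changes of signs, cutpoints and intercepts. We call these changes \emph{relabelings}. They preserve the graph and the effect of every intervention on observed nodes.

\section{Identifiability}

We first treat edges between observed nodes, then graphs without ordinal--ordinal edges, and finally arbitrary graphs.

\subsection{Direct Edges}

A \emph{mixture} for node $j$ is a function $z\mapsto\int K_j(z;\theta)\,\nu(d\theta)$, where $\nu$ is a compactly supported complex measure on $\R$. Mixtures are holomorphic on $D=\C\setminus(-\infty,0]$, and entire if $T_j(y)=y$. If $j$ is last in an ancestral set $U$, then $q_U$ is a mixture in $y_j$ with $\nu$ positive.

\begin{lem}
\label{lem:basic}
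(a) If a mixture vanishes on $\Y_j$, then $\nu=0$.

(b) A function that is holomorphic and $O(e^{C\operatorname{Re}z})$ in a right half-plane, and vanishes at all large integers, is zero. A polynomial in mixtures and sigmoids $\sigma(\alpha z-\delta)$, $\alpha,\delta\in\R$, that vanishes on $\Y_j$ vanishes on $D$.
\end{lem}
\begin{proof}
(a) The statistic $T_j$ takes every positive integer value. Hence $e^{g_j-A_j}\nu$ annihilates all polynomials in the injective function $e^{g_j}$, and the Weierstrass theorem applies.

(b) After multiplication by $e^{-Cz}$ the function is bounded. Its zeros violate the Blaschke condition \cite{garnett}, since $\sum1/n=\infty$. This gives the second claim when $Y_j$ is a count. For continuous $Y_j$, use the identity theorem.
\end{proof}

\begin{lem}
\label{lem:direct}
Let $\M$ and $\M'$ have the same observed law, and let $Y_j$ be childless in $\M'$. Then $Y_j$ has no observed child in $\M$, and $w_j=w'_j$.
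\end{lem}
\begin{proof}
By $\M'$, the function $q$ is a positive mixture in $y_j$. By H\"older's inequality, $\log q_V$ is therefore convex in $T_j(y_j)$ for every $V\ni j$.

Suppose $\M$ has an edge $Y_j\to Y_k$ of weight $w$. Let $V$ consist of $k$ and its observed ancestors in $\M$, and fix $y_{V\setminus\{j,k\}}$. Then
\[
q_V=\int\exp\bigl(g_k(wy_j+\tau)T_k(y_k)\bigr)\,\nu_{y_j}(d\tau).
\]
Here $\nu_{y_j}$ is positive and does not involve $y_k$, and its compact support does not depend on $y_j$. Let $\tau_-\le\tau_+$ be the endpoints of the support. Send $y_k\to0$ if $Y_k$ is a fixed-rate gamma node, and $y_k\to\infty$ otherwise. The limit of $(\log q_V)/|T_k(y_k)|$ must be convex in $T_j(y_j)$. Unless $Y_k$ is Gaussian or Poisson, this limit is one of
\[
-\log(1+e^{wy_j+\tau_-}),\quad -e^{wy_j+\tau_-},\quad 1-e^{wy_j+\tau_-}.
\]
Each is strictly concave in $y_j$. Each is also nonconstant and bounded above, so it is not convex in $\log y_j\in\R$. Hence all observed children of $Y_j$ are Gaussian or Poisson, and for these the limit is $wy_j+\tau_+$.

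Now fix all coordinates except $y_j$ in \eqref{eq:q}. For some $\eps>0$, a Gaussian child contributes a factor at most $C\exp(C|y_j|-\eps y_j^2)$, and a Poisson child at most $C\exp(C|y_j|-\eps e^{wy_j})$. If some child is Gaussian, or Poisson with $w>0$, then $q$ decays faster than every exponential as $y_j\to\infty$. A positive mixture cannot do so.

In the remaining case all observed children are Poisson with negative weights. If $T_j=\log$, the limit $wy_j+\tau_+$ is strictly concave in $T_j(y_j)$, a contradiction. If $T_j(y)=y$, the expressions \eqref{eq:q} of both models are analytic along $\R$, and are holomorphic and $O(e^{C\operatorname{Re}y_j})$ in a right half-plane. By Lemma~\ref{lem:basic}(b) they agree on $\R$. Letting $y_j\to-\infty$ gives the same contradiction as before.

Thus $Y_j$ has no observed child in either model. As $y_j\to\infty$,
\[
\frac{\log q(y)}{T_j(y_j)}\longrightarrow g_j(w_j\cdot y+\tau^*),
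\]
where $\tau^*$ is the endpoint of the range of $\sum_ib_{ij}X_i+\Xi_j$ that maximizes the right side. The upper bound uses $F\le1$. For the lower bound, put each ordinal child $X_i$ of $Y_j$ at its \emph{saturating level}, which is $s_i-1$ if $a_{ij}>0$ and $0$ if $a_{ij}<0$. Then $F$ has a positive limit, and the parents of $Y_j$ remain unconstrained. As $g_j$ is strictly monotone, $w_j\cdot y+\tau^*=w'_j\cdot y+\tau'^*$ for all $y$, so $w_j=w_j'$.
\end{proof}

\subsection{Graphs Without Ordinal--Ordinal Edges}

In such a graph an ordinal root $X_i$ only adds $b_iX_i$ to $\Xi$. We absorb the roots into $\Xi$ and recover them in Corollary~\ref{cor:roots}. The remaining ordinal nodes have observed parents and observed children, and we call them \emph{mediators}. If $Y_j$ is a parent of $X_i$, the \emph{first pole} of $\sigma(a_i\cdot y-\gamma_{il})$ in the variable $y_j$ is
\begin{equation}
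z_{il}=\frac{\gamma_{il}-\sum_{k\ne j}a_{ik}y_k}{a_{ij}}+\frac{\iota\pi}{|a_{ij}|}.
\label{eq:pole}
\end{equation}

\begin{assumption}
\label{asm:reg}
(i) No edge joins two ordinal nodes, and every ordinal node is a mediator. (ii) Let $j$ be last in an ancestral set $U$, and let $X_i$ be a child of $Y_j$ with all its parents in $U$. Then, for almost every $y_{U\setminus j}$, the mixture $y_j\mapsto q_U(y)$ is nonzero at every first pole $z_{il}$.
\end{assumption}

We call such models \emph{regular}. Like faithfulness, condition (ii) excludes an exact coincidence between different mechanisms. Submodels on ancestral sets inherit it.

\begin{lem}
\label{lem:order}
Let $\M$ be regular, and let $\M'$ be any model with the same observed law. Then every causal order of $\M'$ is a causal order of $\M$, and $w_j=w'_j$ for all $j$.
\end{lem}
\begin{proof}
Let $j$ be the final node of a causal order of $\M'$, so that $Y_j$ is childless in $\M'$. By Lemma~\ref{lem:direct}, $w_j=w'_j$ and $Y_j$ has no observed child in $\M$. It suffices to show that it has no ordinal child in $\M$, since we can then marginalize $Y_j$ and use induction on $m$.

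Suppose it has one. In $\M$, let $U$ consist of $j$ and its observed nondescendants, and let $Y_k$ be its first observed descendant in some causal order. Both $U$ and $V=U\cup\{k\}$ are ancestral. The set $I$ of mediators with $Y_j\to X_i\to Y_k$ is nonempty, and their parents lie in $U$. Fix $y_{U\setminus j}$ as in Assumption~\ref{asm:reg}(ii), and write $z=y_j$.

Let $\rho_z$ be $q_U(y)$ times the conditional law of $\Theta_k$ given $Y_U=y_U$. Then $q_V=\int K_k(y_k;\theta)\rho_z(d\theta)$, and
\begin{equation}
\int e^{v\theta}\rho_z(d\theta)=P(z,v)\prod_{i\in I}G_i(b_{ik}v;a_i\cdot y).
\label{eq:rho}
\end{equation}
Here $P(z,v)=\int K_j(z;\theta)e^{v\tau}\nu(d\theta,d\tau)$, where $\nu$ is $q_{U\setminus j}$ times the law of $(\Theta_j,\ \Theta_k-\sum_{i\in I}b_{ik}X_i)$ given $y_{U\setminus j}$. In particular $P(\cdot,0)=q_U$. The measure $\rho_z$ is a finite sum of images of $K_j(z;\theta)\nu$, with coefficients $\prod_{i\in I}f_i$. So it extends meromorphically to $z\in D$, and its Laurent coefficients are compactly supported measures.

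All observed parents of $Y_j$ lie in $V$. Hence, by $\M'$, $q_V$ is a mixture in $z$ for each $y_k$. By Lemma~\ref{lem:basic}(b), $\int K_k(y_k;\theta)\rho_z(d\theta)$ has no pole in $D$. By Lemma~\ref{lem:basic}(a) for node $k$, all Laurent coefficients of $\rho_z$ of negative order vanish. Therefore \eqref{eq:rho} has no pole in $D$, for any $v$.

Now take a first pole $z_{il}$ with $i\in I$, and a small $v\ne0$. Regularity gives $P(z_{il},v)\ne0$. By \eqref{eq:G}, the $i$th factor has a pole at $z_{il}$, and every other factor has either a pole there or a value close to $1$. So \eqref{eq:rho} has a pole, a contradiction.
\end{proof}

Let $\M$ and $\M'$ now both be regular, with common causal order $1,\dots,m$. Let $I_j$ be the set of mediators whose final parent is $Y_j$. Relabel so that $a_{ij}>0$ for $i\in I_j$, and likewise in $\M'$. The hidden input generated up to stage $j$ is
\[
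S_j=\Xi+\sum_{k\le j}\sum_{i\in I_k}b_iX_i\in\R^m .
\]
For $y\in\Y_1\times\dots\times\Y_j$ and $\zeta\in\C^m$ supported on $\{j+1,\dots,m\}$, define, using the continuous versions,
\begin{align*}
\Phi_j(y,\zeta)&=q_{[j]}(y)\,\E\bigl[e^{\zeta\cdot S_j}\mid Y_{[j]}=y\bigr],\\
P_j(y,\zeta)&=q_{[j]}(y)\,\E\bigl[e^{\zeta\cdot S_{j-1}}\mid Y_{[j]}=y\bigr].
\end{align*}
Then $\Phi_m=q$, and $\Phi_0$ is the Laplace transform of $\mu$. The Markov property gives
\begin{align}
\Phi_j&=P_j\,\Pi_j,\qquad \Pi_j=\prod_{i\in I_j}G_i(b_i\cdot\zeta;a_i\cdot y),\label{eq:fac}\\
P_j&=\int K_j(y_j;w_j\cdot y+\tau_j)\,e^{\zeta\cdot\tau}\,\nu_j(d\tau),\label{eq:mix}
\end{align}
where $\nu_j$ is the compactly supported measure in $\tau=(\tau_j,\dots,\tau_m)$ with Laplace transform $\Phi_{j-1}(y_{<j},\cdot)$.

\begin{lem}
\label{lem:sep}
If $\Phi_j=\Phi'_j$, then $\Pi_j=\Pi'_j$ as meromorphic functions of $(y,\zeta)$.
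\end{lem}
\begin{proof}
Fix $y_{<j}$ at which Assumption~\ref{asm:reg}(ii) holds for $U=[j]$ in both models. Fix a real $\zeta$ and $n\ge1$, and let
\[
\Delta(y_j)=\frac{d^n}{dt^n}\Big|_{t=0}\log\frac{\Pi_j(y,t\zeta)}{\Pi'_j(y,t\zeta)} .
\]
On $\Y_j$ this equals the same derivative of $\log(P'_j/P_j)$. By \eqref{eq:mix}, that derivative is a polynomial in mixtures divided by $q_{[j]}^n$. By Lemma~\ref{lem:basic}(b), every pole of $\Delta$ in $D$ is a zero of $q_{[j]}$.

By \eqref{eq:G}, the $n$th cumulant of $X_i$ is a rational function of $e^{u_i}$. It vanishes at $0$, is finite at $\infty$, and has poles only at the points $-e^{\gamma_{il}}$. By partial fractions, it is a linear combination of positive powers of the $\sigma(u_i-\gamma_{il})$. Collecting like terms,
\[
\Delta(z)=\sum_r\lambda_r\,\sigma(\alpha_rz-\delta_r)^{n_r},
\]
with $\lambda_r\ne0$, $\alpha_r>0$, $n_r\ge1$ and distinct triples $(\alpha_r,\delta_r,n_r)$.

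Suppose the sum is nonempty, and choose $r$ with $\alpha_r$ maximal. The point $(\delta_r+\iota\pi)/\alpha_r$ is a pole only of terms with the same pair $(\alpha_r,\delta_r)$. These terms have poles of different orders, so the point is a pole of $\Delta$. But it is a first pole in one of the two models, where $q_{[j]}\ne0$. Hence $\Delta=0$.

This holds for all $n$ and $\zeta$, so $\Pi_j=\Pi_j'$ for almost every $y$. By continuity, equality holds for all $y\in\{1,2,\dots\}^j$. After clearing denominators, both sides are finite combinations of exponentials $e^{\lambda\cdot y}$ with $\lambda$ real. These are linearly independent on that grid, so the identity extends to complex $y$.
\end{proof}

The next lemma allows mediators to share parents, children, weights and cutpoints.

\begin{lem}
\label{lem:ufd}
If $\Pi_j=\Pi'_j$, then the lists $(a_i,b_i,\gamma_i)_{i\in I_j}$ and $(a'_i,b'_i,\gamma'_i)_{i\in I'_j}$ agree up to order.
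\end{lem}
\begin{proof}
Write $G_i(v;u)=N_i(e^v,e^u)/Q_i(e^u)$, where $Q_i(t)=\prod_l(t+e^{\gamma_{il}})$ and
\[
N_i(r,t)=\sum_{k=0}^{s_i-1}n_k(t)r^k,\qquad n_k(e^u)=Q_i(e^u)f_i(k;u).
\]
We first show that $N_i$ is irreducible. We have $n_0(0)\ne0$, $t\mid n_k$ for $k\ge1$, and $t^2\nmid n_{s_i-1}$. Eisenstein's criterion, applied with the coefficients reversed, gives irreducibility over $\C(t)$. A common root of the $n_k$ would be a root $-e^{\gamma_{il}}$ of their sum $Q_i$. But $n_l$ is nonzero there, because $f_i(l;\cdot)$ has a pole. By Gauss's lemma, $N_i$ is irreducible in $\C[r,t]$.

Next, put $u=\gamma_{il}+\iota\pi+\omega$. By \eqref{eq:G}, $\omega G_i(v;u)$ is holomorphic near $(\omega,v)=(0,0)$, with expansion $\omega+v+\text{higher order terms}$. So the nearby zeros of $N_i(e^v,e^u)$ form a single holomorphic curve
\begin{equation}
u=\psi_{il}(v)=\gamma_{il}+\iota\pi-v+O(v^2).
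\label{eq:curve}
\end{equation}

Among the mediators in both lists, choose one with the largest weight from $Y_j$. By symmetry it is some $i\in I_j$. For small $\eps$, consider the connected complex manifold
\[
Z=\{(y,\zeta):|\zeta|<\eps,\ a_i\cdot y=\psi_{i1}(b_i\cdot\zeta)\}.
\]
The left side of $\prod N\prod Q'=\prod N'\prod Q$ vanishes on $Z$, so one factor on the right vanishes on $Z$. Since $b_i\ne0$, the projection of $Z$ to $y$ contains an open set, so this factor is not a $Q$. Thus $N'_k(e^{b'_k\cdot\zeta},e^{a'_k\cdot y})=0$ on $Z$ for some $k\in I'_j$.

At $\zeta=0$, this says that $Q'_k(e^{a'_k\cdot y})$ vanishes on the hyperplane $a_i\cdot y=\gamma_{i1}+\iota\pi$. Hence $a'_k=\kappa a_i$ for a real $\kappa$, and $\kappa(\gamma_{i1}+\iota\pi)-\gamma'_{kl}$ is an odd multiple of $\iota\pi$ for some $l$. So $\kappa$ is an odd integer. The choice of $i$ gives $0<\kappa\le1$, so $a'_k=a_i$ and $\gamma'_{kl}=\gamma_{i1}$.

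For small $\zeta$, the curve \eqref{eq:curve} of $(i,1)$ at $b_i\cdot\zeta$ now coincides with that of $(k,l)$ at $b'_k\cdot\zeta$. Their linear terms give $b'_k=b_i$. The irreducible polynomials $N_i$ and $N'_k$ then have infinitely many common zeros, so they are proportional. Setting $r=1$ gives $Q_i=Q'_k$, that is, $\gamma_i=\gamma'_k$. Cancel this factor from both sides and repeat.
\end{proof}

\begin{thm}
\label{thm:main}
Two regular models with the same observed law are equal up to relabeling. In particular, they have the same number of mediators and the same levels, graph, weights, cutpoints, confounder law and interventional distributions.
\end{thm}
\begin{proof}
Lemma~\ref{lem:order} gives a common causal order and $w_j=w'_j$ for all $j$. We have $\Phi_m=\Phi'_m$. Suppose $\Phi_j=\Phi'_j$. By Lemmas~\ref{lem:sep} and~\ref{lem:ufd}, the mediators in $I_j$ and $I'_j$ agree. By \eqref{eq:fac}, $P_j=P'_j$. For each $\zeta$, \eqref{eq:mix} and Lemma~\ref{lem:basic}(a) show that the image of $e^{\zeta\cdot\tau}(\nu_j-\nu'_j)$ under $\tau\mapsto\tau_j$ is zero. Hence $\Phi_{j-1}=\Phi'_{j-1}$. The induction ends with $\Phi_0=\Phi'_0$, so $\mu=\mu'$.
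\end{proof}

We next determine how restrictive regularity is. Let $L_j$ be the length of the smallest interval that almost surely contains $\sum_ib_{ij}X_i+\Xi_j$, the hidden input to $Y_j$.

\begin{thm}
\label{thm:reg}
Consider models satisfying Assumption~\ref{asm:reg}(i).

(a) For every graph, every choice of levels and weights, and every $\mu$, the model is regular for Lebesgue-almost all cutpoints.

(b) Suppose that, for each edge $Y_j\to X_i$, the node $Y_j$ is Gaussian, Poisson or Pascal and $L_j<|a_{ij}|$. Then the model is regular for all cutpoints.

(c) Theorem~\ref{thm:main} fails for the class obtained by replacing $<$ with $\le$ in (b).
\end{thm}
\begin{proof}
(a) Fix $U,j,i,l$ as in Assumption~\ref{asm:reg}(ii). The node $X_i$ has no descendant in $U$, so $q_U$ does not involve $\gamma_{il}$. For fixed $y_{U\setminus j}$ and fixed other cutpoints, $q_U$ has countably many zeros in $D$. By \eqref{eq:pole}, only countably many values of $\gamma_{il}$ put $z_{il}$ at one of them. Apply Fubini's theorem, and take the union over the finitely many $(U,j,i,l)$.

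(b) We have $q_U=\int e^{g_j(\theta)z-A_j(\theta)}\nu(d\theta)$, with $\nu$ positive and supported in an interval of length $L_j$. For these families $g_j$ is $1$-Lipschitz. At $z=z_{il}$, the arguments of the integrand therefore lie in an interval of length $\pi L_j/|a_{ij}|<\pi$. The integrand stays in an open half-plane bounded by a line through $0$, so the integral is nonzero.

(c) Let $Y_1,Y_2$ be Gaussian or Poisson, let $B$ be a fair bit, and let $a,b\ne0$. Take the model with no edges and $\Xi=(aB,bB)$. By Bayes' rule,
\[
\Pr(B=1\mid y_1)=\sigma(ay_1-\gamma),\quad\gamma=A_1(a)-A_1(0).
\]
So the same observed law arises from $\Xi=(aB,0)$ and a binary mediator $Y_1\to X\to Y_2$, with weights $a,b$ and cutpoint $\gamma$. This model has $L_1=|a|$. By symmetry, the law also arises from a model with $Y_2\to X\to Y_1$.
\end{proof}

The example in (c) uses the reversal of a binary edge that appears in the converse of \cite{lpm}. Part (b) is in the spirit of Cornfield's inequality \cite{cornfield}: hidden variation must reach a definite strength before it can disguise a causal pathway.

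\begin{cor}
\label{cor:roots}
In Theorem~\ref{thm:main}, suppose that each model has $\Xi=\beta+\sum_rb_rX_r$, with $\beta$ constant and independent ordinal roots $X_r$. Suppose that within each model the $b_r$ are nonzero and none is a rational multiple of another. Then the roots, their weights and their laws also agree up to relabeling.
\end{cor}
\begin{proof}
Group the root vectors of both models into classes of rational multiples. Choose $v\in\R^m$ so that all $b_r\cdot v$ and $b'_r\cdot v$ are nonzero, with irrational ratios between classes. This excludes only countably many hyperplanes. With $\pi_r$ the probability generating polynomial of $X_r$,
\[
\E e^{tv\cdot\Xi}=e^{tv\cdot\beta}\textstyle\prod_r\pi_r(e^{t\,b_r\cdot v}).
\]
The zeros of each factor form a nonempty finite union of progressions with step $2\pi\iota/(b_r\cdot v)$. Factors from different classes share only finitely many zeros. So, within each class, the zero multisets of the two models agree outside a finite set. Having a common period, they agree everywhere.

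Each class thus has exactly one root from each model. After relabeling, their vectors are $nd$ and $n'd$, with $d\in\R^m$ and positive integers $n,n'$. The polynomials $\pi_r(z^n)$ and $\pi'_r(z^{n'})$ have the same zeros and equal $1$ at $z=1$, so they coincide. Every level has positive probability, so $n=n'$ and $\pi_r=\pi'_r$.
\end{proof}

\subsection{Arbitrary Graphs}

We now allow edges among the hidden nodes. Mediators may then form chains and may themselves be confounded. The factorization \eqref{eq:fac} fails, and we use generic weights in its place. Let $\Lambda_j$ be the $\Q$-span of the weights $a_{ij}$ leaving $Y_j$.

\begin{assumption}
\label{asm:gen}
(i) Every ordinal node has an observed child, and $\Xi=\beta$ is constant. (ii) For each $j$, the nonzero $a_{ij}$ are linearly independent over $\Q$, and so are the nonzero $b_{ij}$. (iii) If $T_j(y)=y$, then for almost every $y$, the distinct values taken by $g_j(\theta_j)$ as $x$ varies are distinct modulo $\Lambda_j$.
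\end{assumption}

Conditions (ii) and (iii) hold for almost all $(a_{ij},b_{ij})$, whatever the other parameters are. For (iii), a fixed nonzero number lies outside $\Lambda_j$ for almost all $(a_{ij})_i$, and Fubini's theorem applies.

Let $\alpha_1,\dots,\alpha_k$ be a $\Q$-basis of a space $\Lambda\subset\R$. We call a finite sum $\sum_re^{\eta_rT_j(z)}R_r(z)$ \emph{nonresonant over $\Lambda$} under two conditions. Each $R_r$ is a nonzero function that is a polynomial in sigmoids $\sigma(\alpha_iz-\delta)$, $\delta\in\R$. The real numbers $\eta_r$ are distinct, and are distinct modulo $\Lambda$ if $T_j(z)=z$.

\begin{lem}
\label{lem:nonres}
If nonresonant sums over $\Lambda$ and $\Lambda'$ agree on $\Y_j$, then their terms agree up to order. Matched exponents are equal if $T_j=\log$, and differ by an element of $\Lambda\cap\Lambda'$ otherwise.
\end{lem}
\begin{proof}
If $T_j=\log$, clear denominators and use the linear independence of the functions $z^\eta e^{\lambda z}$.

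Let $T_j(z)=z$. Clearing denominators gives a linear relation among real exponentials $e^{\lambda z}$, whose coefficients must all cancel. So the identity survives replacing each $e^{\lambda z}$ by $e^{\chi(\lambda)}$, where $\chi$ is any $\Q$-linear map from the span of all the exponents to $\C$. We obtain an identity of meromorphic functions of $\chi$:
\[
\textstyle\sum_re^{\chi(\eta_r)}R_r[\chi]=\sum_re^{\chi(\eta'_r)}R'_r[\chi].
\]
Suppose $\alpha_i\notin\Lambda'$. Then the right side has no pole along any hyperplane $\{\chi(\alpha_i)=\text{const}\}$. Translation by a map $\chi_0$ that vanishes on $\Lambda$ preserves these hyperplanes, and multiplies the $r$th term on the left by $e^{\chi_0(\eta_r)}$. These multipliers are distinct characters of $\chi_0$, so each term is a linear combination of translates of the sum. Hence no $R_r[\chi]$ has a pole along such a hyperplane. As a rational function of $e^{\chi(\alpha_i)}$ that is finite at $0$ and $\infty$, it does not depend on $\chi(\alpha_i)$.

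Thus each $R_r[\chi]$, and by symmetry each $R'_r[\chi]$, depends only on the restriction of $\chi$ to $\Lambda\cap\Lambda'$. Translate by maps that vanish on $\Lambda\cap\Lambda'$. Independence of characters now matches the terms as claimed.
\end{proof}

\begin{thm}
\label{thm:gen}
Let $\M$ and $\M'$ be models on arbitrary DAGs that satisfy Assumption~\ref{asm:gen} and have the same observed law. After relabeling, they have the same ordinal nodes, the same levels and the same joint law of $(X,Y)$. Every observed node, and every ordinal node with an observed parent, has the same parents and parameters in both models.
\end{thm}
\begin{proof}
\emph{Direct edges.} We prove $w_j=w'_j$ for all $j$ by induction on $m$, without using the requirement of an observed child. Let $Y_j$ be childless in $\M'$. By Lemma~\ref{lem:direct}, $w_j=w'_j$ and $Y_j$ has no observed child in $\M$. Group the terms of \eqref{eq:q} by the value of $\theta_j$. For almost all values of the other coordinates, this gives a nonresonant sum in $y_j$ in each model, with constant coefficients in $\M'$. By Lemma~\ref{lem:nonres}, the coefficients in $\M$ are constant too. So setting all $a_{ij}$ to zero in $\M$ changes neither $q$ nor the validity of (ii) and (iii). Now $Y_j$ is childless in both models, and we marginalize it.

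\emph{Hidden states.} Return to the original models, and number the observed nodes so that the edges between them point forward. Let $h(x)=\beta+\sum_ib_ix_i$. For $\tau\in\R^{m-j}$, put
\[
\Psi_j(\tau,y)=\!\!\sum_{x:\,h_{>j}(x)=\tau}\!\!F(x,y)\prod_{k\le j}K_k\bigl(y_k;w_k\cdot y+h_k(x)\bigr).
\]
Then $\Psi_m=q=\Psi'_m$. Suppose $\Psi_j=\Psi'_j$. We have
\begin{equation}
\Psi_j(\tau,y)=\sum_tK_j(y_j;w_j\cdot y+t)\,\Psi_{j-1}((t,\tau),y),
\label{eq:psi}
\end{equation}
and $\Psi_{j-1}$ depends on $y_j$ only through $F$. For almost all values of the other coordinates, the nonzero terms of \eqref{eq:psi} therefore form a nonresonant sum over $\Lambda_j$.

First sum \eqref{eq:psi} over $\tau$. For each $t$ in the range of $h_j$, the coefficient has a positive finite limit as $y_j\to\infty$, because the children of $Y_j$ can take their saturating levels. So the terms matched by Lemma~\ref{lem:nonres} have equal exponents, and $h_j$ and $h'_j$ have the same range. Next apply Lemma~\ref{lem:nonres} for a single $\tau$. Matched exponents belong to one common set, whose elements are distinct modulo $\Lambda_j$ when $T_j(y)=y$. They are therefore equal. By continuity, $\Psi_{j-1}=\Psi'_{j-1}$ everywhere. By induction $\Psi_0=\Psi'_0$, and since $F>0$, the maps $h$ and $h'$ have the same image.

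By (i) and (ii), the vectors $b_i$ are linearly independent over $\Q$, so $h$ is injective. In the rational affine span of its image, the convex hull of the image is a parallelotope with edge vectors $(s_i-1)b_i$. An edge in direction $b_i$ contains exactly $s_i$ points of the image. So the image determines the pairs $(s_i,\pm b_i)$, and $h=h'$ after relabeling. Then $\Psi_0=\Psi'_0$ gives $F=F'$. The mechanisms of the observed nodes agree, and so do the joint laws.

\emph{Ordinal mechanisms.} As $y_j\to\infty$,
\[
-\frac{\log F(x,y)}{y_j}\to\sum_i|a_{ij}|\,\mathbf 1\{x_i\text{ is not saturating}\}.
\]
This function of $x$ determines every $a_{ij}$. Suppose $a_{ij}\ne0$. The function $f_i(x_i;\cdot)$ has no complex zeros, and its poles are those of the sigmoids for the one or two cutpoints adjacent to level $x_i$. Continue $F$ in $y_j$, using Lemma~\ref{lem:basic}(b). By (ii), its poles with imaginary part $\pi/|a_{ij}|$ are exactly those of $f_i$ at that height. Their real parts give $\gamma_{il}-c_i\cdot x$ for the adjacent cutpoints. Varying $x$ determines $\gamma_i$ and $c_i$.
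\end{proof}

Theorem~\ref{thm:gen} leaves open only the edges into ordinal nodes with no observed parent. Complete data need not orient these either: an edge between two binary nodes with no other parents can be reversed.

\section{Estimation of the Hidden Graph}

Identification by analytic continuation could be too unstable to use. We show that in the bipartite Gaussian case it costs almost nothing in rate.

Let $\mathcal K$ be a compact class of regular models. By this we mean finitely many graphs with given levels, each with a compact set of parameters, where $\mu$ is supported in a fixed cube and carries the weak topology. Theorem~\ref{thm:reg}(b), with a margin in the inequality, supplies explicit examples. Let $d$ be the supremum distance between distribution functions of $Y$. Given $n$ independent samples, let $\widehat\M\in\mathcal K$ minimize the distance $d$ to the empirical distribution function, as in \cite{wolfowitz}.

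\begin{thm}
\label{thm:rate}
Let the true model $\M$ belong to $\mathcal K$.

(a) There are $C,c>0$ such that, with probability at least $1-Ce^{-cn}$, the estimate $\widehat\M$ has the graph and levels of $\M$ up to relabeling.

(b) Suppose also that $\M$ is bipartite, all observed nodes are Gaussian, and the hyperplanes $\{a_i\cdot y=\gamma_{il}\}$ are distinct. Then, up to relabeling, all weights and cutpoints of $\widehat\M$ have error $O_P(n^{-1/2+\delta})$, for every $\delta>0$.
\end{thm}
\begin{proof}
Kiefer's inequality \cite{kiefer} bounds by $Ce^{-cn\eps^2}$ the probability that the empirical distribution function is farther than $\eps$ from the true one. A bound of the same form follows for $\Pr(d(\widehat\M,\M)>\eps)$. By \eqref{eq:q} and Scheff\'e's lemma, the observed law is continuous on $\mathcal K$. Let $\M'\in\mathcal K$ and $\eps=d(\M,\M')\to0$. By compactness and Theorem~\ref{thm:main}, after relabeling, $\M'$ eventually has the graph and levels of $\M$, and its parameters converge to those of $\M$. This proves (a).

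For (b), write $B\lesssim\eps$ if $|B|\le C_\delta\eps^{1-\delta}$ for every $\delta>0$ and all small $\eps$. It suffices to show that the weights and cutpoints of $\M$ and $\M'$ differ by $\lesssim\eps$.

Rescale to unit variances. Let $\tilde\Phi_j,\tilde P_j$ be $\Phi_j,P_j$ multiplied by $\prod_{k\le j}H_k(y_k)$. Choose $r>0$ so small that $|\Pi_j|,|\Pi'_j|\ge1/2$ for all $j$, real $y$ and $\|\zeta\|_\infty\le r$. The predictors $\Theta_k$ are bounded, so on this region $\tilde\Phi_j$ and $\tilde P_j$ are $O(e^{-|y|^2/4})$, uniformly in the model. We prove by downward induction that, uniformly on the region,
\begin{equation}
\tilde\Phi_j-\tilde\Phi'_j\lesssim\eps .
\label{eq:ind}
\end{equation}
The two distribution functions have uniformly bounded derivatives of each order. Apply the Landau--Kolmogorov inequality
\[
\|\nabla^mf\|_\infty\le C_N\|f\|_\infty^{1-m/N}\|\nabla^Nf\|_\infty^{m/N}
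\]
to their difference, with $N$ large. This gives \eqref{eq:ind} for $j=m$.

Assume \eqref{eq:ind} for $j$. Choose $j$ affinely independent points $y_{<j}\in\R^{j-1}$ at which the first poles $z_{il}$, $i\in I_j$, of $\M$ have distinct real parts and are not zeros of $q_{[j]}$. Almost every point qualifies. At each such point, consider
\[
z\longmapsto(\Phi_j-\Phi'_j)\prod_{i\in I_j}Q_i(e^{a_i\cdot y})Q'_i(e^{a'_i\cdot y}),\qquad y_j=z.
\]
This function is entire, uniformly bounded on each disc, and $\lesssim\eps$ on $[-1,1]$. Apply the two-constants theorem \cite{ransford} to a disc of radius $R$ slit along $[-1,1]$. The harmonic measure of the slit tends to $1$ locally uniformly as $R\to\infty$. Hence the function is $\lesssim\eps$ on every compact set.

Let $\Gamma$ bound a small closed disc centered at $z_{il}$, containing no other pole of the stage-$j$ sigmoids and no zero of $q_{[j]}$. For small $\eps$, the disc contains just the corresponding pole of $\M'$ and no zero of $q'_{[j]}$. Moreover $q_{[j]}$, $q'_{[j]}$ and the factors $Q,Q'$ are bounded away from zero on $\Gamma$. Put $J(z)=\nabla_\zeta\log\Phi_j|_{\zeta=0}$. Cauchy's estimates in $\zeta$ show that $J$ differs from its counterpart in $\M'$ by $\lesssim\eps$ on $\Gamma$. By \eqref{eq:G} and \eqref{eq:fac}, $J-b_i\sigma(a_i\cdot y-\gamma_{il})$ is holomorphic on the disc, so
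\[
\frac1{2\pi\iota}\oint_\Gamma J\,dz=\frac{b_i}{a_{ij}},\qquad
\frac1{2\pi\iota}\oint_\Gamma zJ\,dz=z_{il}\frac{b_i}{a_{ij}} .
\]
The same holds in $\M'$. Since $b_i\ne0$, both $b_i/a_{ij}$ and $z_{il}$ differ between the models by $\lesssim\eps$. By \eqref{eq:pole}, the imaginary part of $z_{il}$ controls $a_{ij}$. Its real parts at the $j$ chosen points control the rest of $a_i$ and $\gamma_{il}$. So all parameters of the mediators in $I_j$ differ by $\lesssim\eps$.

It follows that $(\Pi_j-\Pi'_j)/(1+|y|)\lesssim\eps$ on the region. With Gaussian decay and \eqref{eq:fac}, this gives $\tilde P_j-\tilde P'_j\lesssim\eps$ uniformly. Finally, since $w_j=0$, \eqref{eq:mix} gives
\[
\tilde\Phi_{j-1}\bigl(y_{<j},(\zeta_j,\zeta)\bigr)=\int\tilde P_j(y,\zeta)\,e^{\zeta_jy_j-\zeta_j^2/2}\,dy_j .
\]
Interpolating between the uniform bound and Gaussian decay, $|\tilde P_j-\tilde P'_j|\le C_\delta\eps^{1-2\delta}e^{-\delta|y|^2/4}$. Integration proves \eqref{eq:ind} for $j-1$.
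\end{proof}

The constants depend on $\M$ and $\mathcal K$. We make no claim about the cost of computing $\widehat\M$.

\section{Examples and Discussion}

Take a Gaussian exposure $Y_1$ and outcome $Y_2$ with unit noise variances. Join them by a direct edge of weight $w$, any number of parallel hidden mediators, and a bounded confounder. Then
\begin{align*}
\E[Y_2\mid Y_1=y]={}&wy+\sum_{i,l}b_{i2}\,\sigma(a_{i1}y-\gamma_{il})\\
&+\frac{\int\xi_2K_1(y;\xi_1)\,\mu(d\xi)}{q_{\{1\}}(y)} .
\end{align*}
The direct term is the only unbounded one. The mediated and confounded terms can look alike on the real line, but the confounded term has poles only at zeros of $q_{\{1\}}$. The mean does not show which cutpoints belong to the same mediator; that information comes from Lemma~\ref{lem:ufd}. Among regular models, two observed variables thus determine the direction of causation and every mediated pathway. This remains true when all weights equal $1$, as in the three-node experiments of \cite{source}, although many hidden configurations then give the same mixture component.

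Theorem~\ref{thm:main} requires both models to be regular. This is necessary, because the purely confounded model in Theorem~\ref{thm:reg}(c) is regular and has irregular equivalents. Even an irregular competitor, however, cannot remove or reverse a causal relation of a regular model. Indeed, a partial order is the intersection of its linear extensions, so by Lemma~\ref{lem:order} each ancestral relation between observed nodes of $\M$ also holds in $\M'$.

The other hypotheses cannot simply be omitted. If $\Xi$ may be a nondegenerate Gaussian vector, a small direct edge between two Gaussian nodes can be absorbed into its covariance. Two ordinal roots with the same weight vector act as one root, so Corollary~\ref{cor:roots} needs some condition on the roots. Binomial observations form a finite table, which cannot determine arbitrarily many hidden parameters. We have not shown that ordinal--ordinal edges can be handled for all weights, or together with a nonparametric confounder.

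\section{Conclusions}

The asymmetry between ordered logit and exponential family mechanisms persists when the ordinal variables are never seen. Without ordinal--ordinal edges, it identifies the hidden mediators, the confounder law and all causal effects among regular models, a class that contains every choice of weights. On arbitrary DAGs in which each ordinal node has an observed child, it identifies the complete-data law among models with generic weights. In bipartite Gaussian models the hidden mediators can be estimated at a nearly parametric rate. Efficient computation, and links without poles such as the probit, remain open.

\end{document}
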